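\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6.5in,9.5in},centering]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=\textup{(\alph*)},leftmargin=*}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\set}[1]{\underline{#1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
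\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{An asymptotic half-plane theorem for random diagonals of Bernoulli matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the joint generating function of a random diagonal of an
arbitrary $n\times n$ Bernoulli matrix does not vanish if
$\abs{z_j-1}\le(1-Cn^{-1/20})\abs{z_j+1}$ for all $j$, where $C$ is an
absolute constant. As $n\to\infty$, these discs exhaust the right
half-plane, and no larger limit region is possible. This is a counterpart
of the monotone column permanent theorem which requires no monotonicity.
If all success probabilities have distance at least $Cn^{-1/20}$ from $0$
and $1$, then the random diagonal sum has exactly the law of a sum of
independent $\{0,1,2\}$-valued random variables. This representation can
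fail for a distance of order $n^{-1/2}$. The proof rests on a
Perron--Frobenius theorem for the singular values of a class of complex
matrices.
\end{abstract}

\section{Introduction and review of earlier results}\label{s1}
Fix an integer $n\ge2$ and write $\set{n}=\{1,\dots,n\}$. Consider an
$n\times n$ matrix $X=(X_{j,r})$ of independent Bernoulli variables with
$P(X_{j,r}=1)=p_{j,r}\in[0,1]$, and a uniform random permutation $\pi$ of
$\set{n}$, independent of $X$. Put
\begin{align*}
Y_j=X_{j,\pi(j)}\quad(j\in\set{n}),\qquad S_n=\sum_{j=1}^nY_j .
\end{align*}
Following Roos \cite{Roos}, we refer to $(Y_1,\dots,Y_n)$ as the random
diagonal of $X$ and to $S_n$ as the random diagonal sum. Their generating
functions are permanents:
\begin{align*}
\Psi(z_1,\dots,z_n)=\EE\prod_{j=1}^nz_j^{Y_j}
=\frac1{n!}\per\bigl(1+p_{j,r}(z_j-1)\bigr),\qquad
\psi(z)=\EE z^{S_n}=\Psi(z,\dots,z).
\end{align*}
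If all $p_{j,r}$ are $0$ or $1$, then $n!\,\psi$ is the hit polynomial of a
board in rook theory. For $z_1,\dots,z_n\ne-1$, we also have
\begin{align}\label{ecayley}
\Psi(z_1,\dots,z_n)=\frac{\per(1+w_jm_{j,r})}{n!}\prod_{j=1}^n\frac{1+z_j}{2},
\qquad w_j=\frac{z_j-1}{z_j+1},\quad m_{j,r}=2p_{j,r}-1 .
\end{align}
Here $m_{j,r}\in[-1,1]$, and $\re z_j>0$ is equivalent to $\abs{w_j}<1$.

The approximation theory of $S_n$, see Chen \cite{Chen} and Barbour, Holst
and Janson \cite[Chapter 4]{BHJ}, shows that $S_n$ behaves much like a sum
of independent variables. We ask whether it is such a sum. This depends on
the location of the zeros of $\psi$, about which the following is known.

Suppose first that every row of $(p_{j,r})$ is decreasing. By the monotone
column permanent theorem of Br\"and\'en, Haglund, Visontai and Wagner
\cite{BHVW}, applied to the transpose,
\begin{align}\label{emcp}
\Psi(z_1,\dots,z_n)\ne0\quad\text{if }\im z_j>0\text{ for all }j\in\set{n}.
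\end{align}
In particular, $\psi$ is real-rooted. Roos \cite[Remark 1.1]{Roos} pointed
out that the law of $S_n$ is then a Bernoulli convolution, i.e., the law of
a sum of independent indicators, and deduced matching upper and lower
bounds in its Poisson approximation. Without monotonicity, this argument
breaks down in two ways.

\begin{example}\label{exintro}
\begin{enumerate}
\item Let $n$ be even and let $(p_{j,r})$ be block diagonal with two
all-ones blocks of order $n/2$. Then $S_n$ is even and not constant, so its
law is not a Bernoulli convolution.
\item Let $n\ge3$ and let $(p_{j,r})$ be the identity matrix. Since
$P(S_n=n-1)=0$, the zeros of $\psi$ add up to $0$. They are not all
imaginary, since $P(S_n=n-3)>0$. So $\psi$ even has a zero with positive
real part.
\end{enumerate}
\end{example}

For general matrices, zero-free regions come from results on permanents
with entries in a prescribed set. Barvinok \cite[Theorem 1.3]{Barvinok}
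proved that $\per(a_{j,r})\neq0$ if $\abs{a_{j,r}-1}\le\frac12$ for all
$j,r$. Hence, for $m_{j,r}\in[-1,1]$,
\begin{align}\label{ebarv}
\per(1+w_jm_{j,r})\ne0\quad\text{if }\abs{w_j}\le\tfrac12\text{ for all }j\in\set{n}.
\end{align}
In terms of $z_j$, this is the disc with diameter $[\frac13,3]$. His
Theorem 1.2 covers thin rectangles around intervals of the positive axis.
Etingof \cite[Example 4.5]{Etingof} refined the method, and his result
gives
\begin{align}\label{eeting}
\psi(x+\ii y)\ne0\quad\text{if }x>0\text{ and }y^2\le4x\min\{1,x^2+y^2\}.
\end{align}
These regions do not depend on $n$. For large $\abs{z}$, the one in
\eqref{eeting} only contains arguments of order $\abs{z}^{-1/2}$.

We show that, as $n$ grows, the zeros leave every compact subset of the
right half-plane, uniformly in the matrix and in all $n$ variables. Thus
every random diagonal has, asymptotically, the half-plane property in the
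sense of Choe, Oxley, Sokal and Wagner \cite{COSW}. If the $p_{j,r}$ are not
too close to $0$ or $1$, the property holds exactly, and $S_n$ is
distributed as a sum of independent variables with values in $\{0,1,2\}$.

Section \ref{s2} deals with the generating functions and Section \ref{s3}
with the consequences for the distributions. The theorems are proved in
Section \ref{s4} and the other assertions in Section \ref{s5}. Throughout,
$C$ and $c$ stand for positive absolute constants, not necessarily the same
at each occurrence. We write $J$ for the all-ones matrix, $\norm{\cdot}$ for
the Euclidean and the spectral norm, and $s_1(T)\ge s_2(T)\ge\dots$ for the
singular values of a matrix $T$. Its transpose is $T^\tp$ and its conjugate
transpose is $T^*$.

\section{Results for the generating functions}\label{s2}
Let
\begin{align*}
\eps_n=\min\bigl\{\tfrac12,\,C_0n^{-1/20}\bigr\},
\end{align*}
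where $C_0$ is the absolute constant from Theorem \ref{tasym} below. Our
main result is the following.

\begin{theorem}\label{tmain}
For every real matrix $(m_{j,r})\in[-1,1]^{n\times n}$,
\begin{align*}
\per(1+w_jm_{j,r})\ne0\quad\text{if }w_j\in\CC,\ \abs{w_j}\le1-\eps_n
\text{ for all }j\in\set{n}.
\end{align*}
Equivalently, for every $(p_{j,r})\in[0,1]^{n\times n}$,
\begin{align*}
\Psi(z_1,\dots,z_n)\ne0\quad\text{if }
\abs{z_j-1}\le(1-\eps_n)\abs{z_j+1}\text{ for all }j\in\set{n}.
\end{align*}
\end{theorem}

So, for large $n$, the radius $\frac12$ in \eqref{ebarv} can be replaced by
any number below $1$. The next example shows that one cannot go further.

\begin{example}\label{exleg}
Let $n=2h$ and $a\in(0,1]$. Put $m_{j,r}=a$ if $j$ and $r$ lie in the same
half of $\set{n}$, and $m_{j,r}=-a$ otherwise. Counting permutations by the
number of indices sent from the first half to the second gives
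\begin{align*}
\per(1+wm_{j,r})=h!^2\sum_{k=0}^h\binom hk^2(1-aw)^{2k}(1+aw)^{2h-2k}
=h!^2(4aw)^hP_h\Bigl(\frac{1+a^2w^2}{2aw}\Bigr),
\end{align*}
where $P_h$ is the Legendre polynomial. The $n$ zeros are therefore
$w=\ee^{\pm\ii\theta}/a$ with $\theta\in(0,\pi)$ and $P_h(\cos\theta)=0$.
In particular, $\psi$ has no real zero. For $a=1$, which is Example
\ref{exintro}(a), the zeros of $\psi$ fill the imaginary axis as
$n\to\infty$.
\end{example}

\begin{corollary}\label{climit}
Let $\mathcal{Z}_n$ be the set of all zeros of all polynomials $\psi$
arising from $(p_{j,r})\in[0,1]^{n\times n}$, and let $z\in\CC$. Then every
neighbourhood of $z$ meets $\mathcal{Z}_n$ for infinitely many $n$ if and
only if $\re z\le0$.
\end{corollary}

We obtain Theorem \ref{tmain} from a formula for the permanent with small
relative error.

\begin{theorem}\label{tasym}
There are absolute constants $C_0,C_1$ with the following property. Let
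$\eps\in(0,\frac12]$ and $A=(a_{j,r})=(1+w_jm_{j,r})$, where
$m_{j,r}\in[-1,1]$ and $\abs{w_j}\le1-\eps$ for $j,r\in\set{n}$.
\begin{enumerate}
\item There is exactly one matrix $B=(x_ja_{j,r}y_r)$ with
$x_j,y_r\in\CC\setminus\{0\}$ such that $\norm{B}=1$ and all row and column
sums of $B$ are $1$. The matrix $H=(h_{j,r})=B-\frac1nJ$ satisfies
\begin{align}\label{eH}
\norm{H}\le1-\eps,\qquad
\max\Bigl\{\abs{h_{j,r}},\ \sum_{s=1}^n\abs{h_{j,s}}^2,\
\sum_{k=1}^n\abs{h_{k,r}}^2\Bigr\}\le\frac{9}{\eps^2n}
\quad(j,r\in\set{n}).
\end{align}
\item If $\eps\ge C_0n^{-1/20}$, then
\begin{align}\label{easym}
\per A=\frac{n!}{n^n\prod_{j=1}^nx_jy_j}\cdot
\frac{1+\vartheta}{\sqrt{\det(I-HH^\tp)}}\quad\text{with}\quad
\abs{\vartheta}\le\frac{C_1}{\eps^{11}n}\le\frac12 .
\end{align}
The square root is the value at $t=1$ of the continuous branch of
$\sqrt{\det(I-t^2HH^\tp)}$, $t\in[0,1]$, which starts at $1$.
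\end{enumerate}
\end{theorem}

\begin{remark}
For real $w_j$, the matrix $B$ is Sinkhorn's \cite{Sinkhorn} doubly
stochastic scaling of $A$, and the main term in \eqref{easym} is due to
McCullagh \cite{McC}. For complex $w_j$, the equations for the row and
column sums can have several solutions, and the condition $\norm{B}=1$
selects the relevant one. The new point is that this solution exists and
remains nondegenerate on the whole unit polydisc.
\end{remark}

\section{Results for the distributions}\label{s3}
\begin{theorem}\label{tdist}
Assume that
\begin{align}\label{emargin}
\frac{\eps_n}{2}\le p_{j,r}\le1-\frac{\eps_n}{2}\quad\text{for all }j,r\in\set{n}.
\end{align}
\begin{enumerate}
\item We have $\Psi(z_1,\dots,z_n)\ne0$ whenever $\re z_j\ge0$ for all $j$.
\item The law of $S_n$ is that of a sum of $\lceil n/2\rceil$ independent
random variables with values in $\{0,1,2\}$.
\item The law of $\floor{S_n/2}$ is a Bernoulli convolution. So are its
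conditional laws given that $S_n$ is even and given that $S_n$ is odd.
\item For every $j$, we have $\sum_{k\ne j}\abs{\Cov(Y_j,Y_k)}\le\Var Y_j$.
\end{enumerate}
The same statements hold for every nonempty subfamily $(Y_j)_{j\in N}$ and
its sum, with $\abs{N}$ in place of $n$ in \textup{(b)}. They also hold
conditionally on the values of any of the $Y_k$ with $k\notin N$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item Condition \eqref{emargin} does not restrict the pattern of the
matrix. Take the random diagonal of any Bernoulli matrix and flip each
coordinate independently with probability $\eps_n/2$. The result has the law
of a random diagonal satisfying \eqref{emargin}.
\item Summands with three values cannot be avoided. Example \ref{exleg} with
$a=\frac12$ satisfies \eqref{emargin}, and there the law of $S_n$ has no
nondegenerate Bernoulli factor.
\item Under \eqref{emargin}, the results on Bernoulli convolutions surveyed
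by Pitman \cite{Pitman} apply to $\floor{S_n/2}$. For instance, the numbers
$P(S_n\in\{2k,2k+1\})$ form a log-concave sequence in $k$, and so do
$P(S_n=2k)$ and $P(S_n=2k+1)$.
\end{enumerate}
\end{remark}

Without \eqref{emargin}, the law of $S_n$ is still a Bernoulli convolution in
a formal sense, with complex success probabilities. For monotone matrices,
these lie in the interval spanned by the $p_{j,r}$. In general, the interval
has to be replaced by a disc of almost the same diameter.

\begin{corollary}\label{cdisc}
Let $0\le a\le p_{j,r}\le b\le1$ for all $j,r\in\set{n}$. Then there are
$q_1,\dots,q_n\in\CC$ with
\begin{align*}
\psi(z)=\prod_{k=1}^n\bigl(1+q_k(z-1)\bigr),\qquad
\Bigl\lvert q_k-\frac{a+b}2\Bigr\rvert\le\frac{b-a}{2(1-\eps_n)}
\quad(k\in\set{n}).
\end{align*}
\end{corollary}

By Example \ref{exintro}(b), some condition like \eqref{emargin} is needed
in Theorem \ref{tdist}. In fact, the distance from $0$ and $1$ cannot tend
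to zero faster than $n^{-1/2}$.

\begin{proposition}\label{plower}
Let $h=\floor{\sqrt n}$. Let $(p^0_{j,r})$ be block diagonal, with the
identity matrix of order $h$ and the all-ones matrix of order $n-h$ as
blocks, and let $p_{j,r}=\delta+(1-2\delta)p^0_{j,r}$. There is a constant
$c_0>0$ such that, for all sufficiently large $n$ and all
$\delta\in[0,c_0n^{-1/2}]$, the polynomial $\psi$ has a zero with positive
real part. In particular, $S_n$ is then not distributed as a sum of
independent $\{0,1,2\}$-valued variables.
\end{proposition}

\begin{remark}
The best sequence which can replace $\eps_n$ in Theorem \ref{tmain} or
\ref{tdist} thus lies between $cn^{-1/2}$ and $Cn^{-1/20}$ for large $n$. We
have not determined its order, and we expect the lower bound to be the
correct one. We have not evaluated $C_0$.
\end{remark}

\section{Proofs of main results}\label{s4}
By a \emph{scaling} of a matrix $(t_{j,r})$ we mean a matrix
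$(x_jt_{j,r}y_r)$ with $x_j,y_r\in\CC\setminus\{0\}$. Let $\rho\in(0,1)$. A
matrix with at least two rows and two columns is called
\emph{$\rho$-admissible} if it is a scaling of a matrix $(1+w_jm_{j,r})$ with
$\abs{w_j}\le\rho$ and $m_{j,r}\in[-1,1]$. It is \emph{admissible} if this
holds for some $\rho\in(0,1)$. All entries of an admissible matrix are
nonzero. Scalings and repetitions of rows or columns preserve
$\rho$-admissibility.

The following Perron--Frobenius property is the key step. It is the only
place in the proof of Theorem \ref{tasym} where we need the $m_{j,r}$ to be
real.

\begin{lemma}\label{lperron}
Let $T$ be admissible. Then $s_2(T)<s_1(T)$, and the singular vectors
belonging to $s_1(T)$ have no zero coordinate.
\end{lemma}
\begin{proof}
Let $s=s_1(T)$. After multiplying rows and columns by numbers of modulus
$1$, we may assume that
\begin{align*}
t_{j,r}=x_j(\omega_j+\mu_{j,r})y_r\quad\text{with}\quad
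x_j,y_r>0,\quad\abs{\omega_j}=1,\quad\mu_{j,r}=\abs{w_j}m_{j,r}\in(-1,1).
\end{align*}
Suppose that $s_2(T)=s$. Then there is a vector $f\ne0$ with
$\norm{Tf}=s\norm{f}$ in the hyperplane $\sum_ry_rf_r=0$. The real and
imaginary parts of $f$ lie in this hyperplane as well, and $T$ maps them to
real vectors. So $\norm{Tf}^2=\norm{T\re f}^2+\norm{T\im f}^2$, and we may
take $f$ to be a real unit vector. Then $g=Tf/s$ is a real unit vector with
$T^*g=sf$. Changing the signs of some rows preserves the form of $T$, so we
may assume that $g_j\ge0$ for all $j$.

Put $a_j=\re\omega_j$ and $g'=(\omega_jg_j)_j$. Then
\begin{align*}
sf_r=y_r\sum_jx_jg_j(a_j+\mu_{j,r}),\qquad
\re(T^*g')_r=y_r\sum_jx_jg_j(1+a_j\mu_{j,r}),
\end{align*}
and therefore
\begin{align}\label{ekey}
\re(T^*g')_r\mp sf_r=y_r\sum_jx_jg_j(1\mp a_j)(1\mp\mu_{j,r}).
\end{align}
If $a_j=1$ for all $j$ with $g_j>0$, then all $f_r$ are positive. If
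$a_j=-1$ for all these $j$, then all $f_r$ are negative. Both cases
contradict $\sum_ry_rf_r=0$. Hence \eqref{ekey} is positive for both signs
and every $r$. This gives $\norm{T^*g'}>s$, which is impossible because
$\norm{g'}=1$. The first assertion follows.

Now let $f,g$ be unit vectors with $Tf=sg$ and $T^*g=sf$, and suppose that
$g_j=0$. Let $T_\tau$ arise from $T$ by multiplying row $j$ by $\tau\ge1$.
Then $T_\tau f=sg$ and $T_\tau^*g=sf$, so $s$ is a singular value of every
$T_\tau$. Since $s_1(T_\tau)\to\infty$, there is a largest $\tau_0$ with
$s_1(T_{\tau_0})=s$. For $\tau>\tau_0$, we have $s_2(T_\tau)\ge s$. By
continuity, $s_2(T_{\tau_0})=s_1(T_{\tau_0})$, contrary to the first
assertion. The same argument with a column applies to $f$.
\end{proof}

For positive matrices, part (b) of the next proposition is a form of Hopf's
inequality \cite{Hopf}. Optimizing a norm over diagonal scalings, as we do
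for part (a), is a classical device, cf.\ Bauer \cite{Bauer}.

\begin{proposition}\label{pscale}
Let $T$ be $\rho$-admissible.
\begin{enumerate}
\item Let $u$ and $v$ be unit vectors with positive coordinates, indexed by
the rows and the columns of $T$, respectively. There is exactly one scaling
$B$ of $T$ with
\begin{align}\label{enormal}
Bv=u,\qquad B^\tp u=v,\qquad\norm{B}=1 .
\end{align}
It satisfies $s_2(B)=\norm{B-uv^\tp}\le\rho$.
\item We have $s_2(T)\le\rho\,s_1(T)$.
\end{enumerate}
\end{proposition}
\begin{proof}
As $u$ and $v$ are real, the first two equations in \eqref{enormal} say that
$u,v$ are singular vectors for the singular value $1$. So \eqref{enormal} and
Lemma \ref{lperron} imply $\norm{B-uv^\tp}=s_2(B)<1$.

To prove existence, minimize $\norm{(\ee^{\xi_j}t_{j,r}\ee^{\eta_r})}$ over
real vectors $\xi,\eta$ with $\sum_ju_j^2\xi_j=\sum_rv_r^2\eta_r=0$. This
norm is at least $\min_{j,r}\abs{t_{j,r}}\exp(\max_j\xi_j+\max_r\eta_r)$,
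which tends to infinity with $(\xi,\eta)$ on this subspace. So the minimum
$s$ is attained. Let $g$ and $f$ be the left and right unit singular vectors
for $s$ of the minimizing matrix. By Lemma \ref{lperron}, the norm is
differentiable at the minimum, and its partial derivatives are
$s\abs{g_j}^2$ and $s\abs{f_r}^2$. The Lagrange conditions give
$\abs{g_j}=u_j$ and $\abs{f_r}=v_r$. Dividing the matrix by $s$ and absorbing
the phases of $g$ and $f$ in the scaling, we obtain \eqref{enormal}.

To prove uniqueness, let $B$ and $B'=DBD'$ both satisfy \eqref{enormal},
where $D,D'$ are invertible and diagonal. Then $B(D'v)=D^{-1}u$ and
$(B')^\tp(D^{-1}u)=D'v$. Both matrices are contractions, so
$\norm{B(D'v)}=\norm{D'v}$. By Lemma \ref{lperron}, $D'v$ is a multiple of
$v$. Hence $D'$ is scalar, $D$ is the reciprocal scalar, and $B'=B$.

Now let $T$ be a scaling of $(1+w_jm_{j,r})$ with $\abs{w_j}\le\rho$. For
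$\abs{\zeta}<1$, the matrix $T(\zeta)=(1+\zeta w_jm_{j,r}/\rho)$ is
admissible. Let $B(\zeta)$ be its scaling with \eqref{enormal}. We claim that
$B(\zeta)$ is holomorphic. Fix $\zeta_0$, write
$B_0=B(\zeta_0)=(x_jt_{j,r}(\zeta_0)y_r)$, and put
\begin{align*}
\widetilde B(\zeta,a,b)
=\bigl((1+a_j/u_j)\,x_jt_{j,r}(\zeta)y_r\,(1+b_r/v_r)\bigr)
\end{align*}
for $(a,b)$ in the complex vector space
$\mathcal V=\{(a,b)\mid u^\tp a=v^\tp b\}$. The map
\begin{align*}
(\zeta,a,b)\mapsto(\widetilde Bv-u,\ \widetilde B^\tp u-v)
\end{align*}
takes values in $\mathcal V$ and vanishes at $(\zeta_0,0,0)$. Its derivative
with respect to $(a,b)$ at that point is
$(a,b)\mapsto(a+B_0b,\,b+B_0^\tp a)$. In the kernel we have
$\norm{b}\le\norm{a}=\norm{B_0b}$. So $b=\gamma v$ and $a=-\gamma u$ for some
$\gamma\in\CC$, and $(a,b)\in\mathcal V$ forces $\gamma=0$. The implicit
function theorem now yields scalings of $T(\zeta)$ which depend
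holomorphically on $\zeta$ near $\zeta_0$ and satisfy the first two equations
in \eqref{enormal}. They have the singular value $1$, and by continuity their
second singular value is below $1$. So they have norm $1$ and coincide with
$B(\zeta)$, which proves the claim.

We have $B(0)=uv^\tp$ and $\norm{B(\zeta)-uv^\tp}<1$ on the unit disc. The
Schwarz lemma, applied to $g^*(B(\zeta)-uv^\tp)f$ for unit vectors $f,g$,
gives $\norm{B(\zeta)-uv^\tp}\le\abs{\zeta}$. Taking $\zeta=\rho$ completes
the proof of (a).

For (b), Lemma \ref{lperron} allows us to change the phases of the rows and
columns of $T/s_1(T)$ so that its leading singular vectors $u,v$ have
positive coordinates. The resulting matrix satisfies \eqref{enormal}, and (a)
applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tasym}(a)]
Apply Proposition \ref{pscale}(a) with $\rho=1-\eps$ and
$u=v=n^{-1/2}(1,\dots,1)^\tp$. Only the second inequality in \eqref{eH}
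remains to be shown.

Fix $j,r\in\set{n}$. For an $n\times n$ matrix $M$ and $\tau\ge0$, form
$M^{(\tau)}$ by appending $\tau$ times row $j$ as a new row, and then $\tau$
times column $r$ of the enlarged matrix as a new column. With
$\theta=\tau/\sqrt n$ and $u_\theta=(u^\tp,\theta)^\tp$, we have
\begin{align*}
B^{(\tau)}=u_\theta u_\theta^\tp+H^{(\tau)},\qquad
\norm{u_\theta u_\theta^\tp-u_0u_0^\tp}\le\theta+\theta^2,\qquad
H^{(\tau)}u_0=0,\quad u_0^\tp H^{(\tau)}=0 .
\end{align*}
Suppose that $\norm{H^{(\tau)}}=1$ for some $\tau\in(0,\eps\sqrt n/3]$. Then
the two largest singular values of $u_0u_0^\tp+H^{(\tau)}$ are both $1$, and
$\theta+\theta^2\le\eps/2$. Since $B^{(\tau)}$ is $\rho$-admissible,
Proposition \ref{pscale}(b) gives
\begin{align*}
1-\frac\eps2\le s_2(B^{(\tau)})\le(1-\eps)\,s_1(B^{(\tau)})
\le(1-\eps)\Bigl(1+\frac\eps2\Bigr),
\end{align*}
which is false. As $\norm{H^{(0)}}<1$, continuity shows that
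$\norm{H^{(\tau)}}<1$ for $\tau=\eps\sqrt n/3$. In particular, the last row
and the last column of this matrix have norm below $1$, and this gives
\eqref{eH}.
\end{proof}

We turn to part (b). Let $H$ be as in Theorem \ref{tasym}(a), put
$\rho=1-\eps$ and $L=9\eps^{-2}$, and assume that
\begin{align}\label{elarge}
\eps^{10}\sqrt n\ge C_0^{10}.
\end{align}
The constant $C_0\ge1$ will be enlarged finitely many times, and the constants
$C,c$ do not depend on it. Let $R_k$ be the sum of the permanents of all
$k\times k$ submatrices of $H$, with $R_0=1$. Expanding the permanent of
$B=\frac1nJ+H$ gives
\begin{align}\label{eexpand}
\frac{n^n}{n!}\per B=\sum_{k=0}^n\kappa_kR_k,\qquad
\kappa_k=\frac{n^k(n-k)!}{n!}\ge1 .
\end{align}
We shall compare $R(t)=\sum_{k=0}^nR_kt^k$ with $\ee^{\Lambda(t)}$, where
\begin{align*}
\Lambda(t)=\sum_{i=1}^\infty\frac{t^{2i}}{2i}\tr\bigl((HH^\tp)^i\bigr)
=-\frac12\log\det(I-t^2HH^\tp).
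\end{align*}
By \eqref{eH}, $\sum_{j,r}\abs{h_{j,r}}^2\le L$. Hence
$\abs{\tr((HH^\tp)^i)}\le L\rho^{2i-2}\le4L\rho^{2i}$, and
\begin{align}\label{eLambda}
\abs{\Lambda(t)}\le18\eps^{-3}\quad\text{for }\abs{t}\le\ee^{\eps/2}.
\end{align}

The tools used below are known from the real case. The expansion over set
partitions is McCullagh's \cite{McC}. Lemma \ref{lcrude} follows an argument
of Han and Niles-Weed \cite{HNW}, and related treatments of $R(t)$ by
Gaussian integrals appear in \cite{DW} and \cite{Ext}. We give full proofs,
since we need complex entries and the dependence on $\eps$.

\begin{lemma}\label{lcrude}
We have $\sum_{k=0}^n\kappa_k\abs{R_k}\ee^{\eps k/2}\le\exp(C\sqrt n/\eps)$.
\end{lemma}
\begin{proof}
Write $H=\sum_is_ia_ib_i^\tp$, with the nonzero singular values $s_i$ and
orthonormal systems $(a_i)$ and $(b_i)$. The coordinates of each $a_i$ and
$b_i$ add up to $0$, because the row and column sums of $H$ vanish. Let the
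$Z_i$ be independent standard complex Gaussian variables, and put
\begin{align*}
\xi=\sum_i\sqrt{s_i}\,Z_ia_i,\qquad\eta=\sum_i\sqrt{s_i}\,\overline{Z_i}\,b_i,
\qquad Q=\norm{\xi}^2=\norm{\eta}^2=\sum_is_i\abs{Z_i}^2 .
\end{align*}
Then $\EE(\xi_j\eta_r)=h_{j,r}$. Wick's formula gives
$R_k=\EE(e_k(\xi)e_k(\eta))$, where $e_k$ is the $k$th elementary symmetric
polynomial. Since $\sum_j\xi_j=0$, the inequality between the arithmetic and
geometric means yields $\prod_j\abs{1+t\xi_j}^2\le(1+\abs{t}^2Q/n)^n$ for
$t\in\CC$. By Cauchy's estimate,
\begin{align*}
\abs{e_k(\xi)}^2\le\Bigl(\frac Qn\Bigr)^k\inf_{x>0}\frac{(1+x)^n}{x^k}
=\Bigl(\frac Qn\Bigr)^k\frac{n^n}{k^k(n-k)^{n-k}}
\le(n+1)\binom nk\Bigl(\frac Qn\Bigr)^k .
\end{align*}
The last step holds because $k$ is a mode of the binomial law with parameters
$n$ and $k/n$. The same bound holds for $\eta$, so
$\kappa_k\abs{R_k}\le(n+1)\EE Q^k/k!$. The sum in the lemma is therefore at
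most
\begin{align*}
(n+1)\,\EE\exp(\ee^{\eps/2}Q)=(n+1)\prod_i(1-\ee^{\eps/2}s_i)^{-1}.
\end{align*}
Here $\ee^{\eps/2}s_i\le\ee^{-\eps/2}$, $\sum_is_i^2\le L$ and
$\sum_is_i\le\sqrt{nL}$. Using $-\log(1-x)\le x+x^2/(1-x)$, we bound the
logarithm of the product by $C\sqrt n/\eps+C\eps^{-3}$. In view of
\eqref{elarge}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lR}
If $C_0$ is large enough, then
\begin{align*}
\abs{R(t)\ee^{-\Lambda(t)}-1}\le\frac{C}{\eps^{11}n}\quad\text{for }
\abs{t}\le\ee^{\eps/4}.
\end{align*}
\end{lemma}
\begin{proof}
For $k\ge1$ and set partitions $\sigma,\tau$ of $\set{k}$, let
\begin{align*}
W(\sigma,\tau)=\sum_{j,r}\prod_{i=1}^kh_{j(i),r(i)},\qquad
\mu(\sigma)=\prod_{U\in\sigma}(-1)^{\abs{U}-1}(\abs{U}-1)!,
\end{align*}
where the sum is over all maps $j,r\colon\set{k}\to\set{n}$ which are constant
on the blocks of $\sigma$ and $\tau$, respectively. The corresponding sum over
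injective maps equals $k!\,R_k$. So M\"obius inversion on the partition
lattice gives
\begin{align*}
k!\,R_k=\sum_{\sigma,\tau}\mu(\sigma)\mu(\tau)W(\sigma,\tau),
\end{align*}
where $R_k=0$ for $k>n$. Regard $(\sigma,\tau)$ as a bipartite multigraph. Its
vertices are the blocks of $\sigma$ and of $\tau$, and $i\in\set{k}$ is an
edge joining the two blocks that contain it. The summand is multiplicative
over connected components. By the exponential formula, the coefficient of
$t^k/k!$ in $\log R(t)$ is the same sum, restricted to connected graphs.

A graph with a vertex of degree $1$ has $W=0$, since the row and column sums
of $H$ vanish. A connected graph with all degrees equal to $2$ is a cycle.
For $k=2i$, there are $(2i-1)!$ such pairs $(\sigma,\tau)$, and each
contributes $\tr((HH^\tp)^i)$. So the cycles produce $\Lambda$. Near $t=0$, we
can thus write
\begin{align*}
\log R(t)-\Lambda(t)=\sum_{k\ge1}\ell_kt^k,
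\end{align*}
where $k!\,\ell_k$ is the sum over connected graphs whose degrees $d_U$ are
all at least $2$ and not all equal to $2$.

Consider such a graph, and call the vertices of degree at least $3$ branch
vertices. The edges split into paths, possibly closed, which join branch
vertices and have inner vertices of degree $2$. The number of paths is half
the total degree of the branch vertices. Fix the indices at the branch
vertices. Summing over the inner indices of a path with $l$ edges gives an
entry of an alternating product of $l$ factors $H$ and $H^\tp$. By
\eqref{eH}, its modulus is at most $L/n$ for $l=1$ and at most
$(L/n)\rho^{l-2}$ for $l\ge2$. In both cases, it is at most $(4L/n)\rho^l$.
Summing over the indices at the branch vertices, we get
\begin{align*}
\abs{W(\sigma,\tau)}\le\rho^k\prod_{U:\,d_U\ge3}n\Bigl(\frac{4L}n\Bigr)^{d_U/2}
\le\rho^k\prod_U\beta^{d_U-2},\qquad\text{where }
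\beta=\frac{(4L)^{3/2}}{\sqrt n}=\frac{216}{\eps^3\sqrt n}.
\end{align*}

Let $K=\floor{\eps^2/(16\beta^2)}$ and $1\le k\le K$. Then
$b=\eps/(4\sqrt k)$ satisfies $b\ge\beta$. The total exponent
$\sum_U(d_U-2)$ is even and positive, so
$\prod_U\beta^{d_U-2}\le(\beta/b)^2\prod_Ub^{d_U-2}$. Dropping the condition
of connectedness, we obtain
\begin{align*}
\abs{\ell_k}\le\frac{\rho^k\beta^2}{k!\,b^2}\,\Sigma_k^2,\qquad
\Sigma_k=\sum_\sigma\prod_{U\in\sigma}(\abs{U}-1)!\,b^{\abs{U}-2},
\end{align*}
where $\sigma$ runs through the partitions of $\set{k}$ without singletons.
Now $\Sigma_k/k!$ is the coefficient of $x^k$ in
$\exp(\sum_{d\ge2}b^{d-2}x^d/d)$. Evaluation at $x=\sqrt k$ shows that
\begin{align*}
\frac{\Sigma_k}{k!}\le k^{-k/2}\exp\Bigl(k\sum_{d\ge2}\frac{(\eps/4)^{d-2}}d\Bigr)
\le k^{-k/2}\exp\Bigl(\frac k2+\frac{\eps k}8\Bigr).
\end{align*}
With $k!\le\ee\sqrt k\,(k/\ee)^k$ and $\rho\le\ee^{-\eps}$, this gives
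$\abs{\ell_k}\le C\beta^2\eps^{-2}k^{3/2}\ee^{-3\eps k/4}$. Hence the
polynomial $\Delta(t)=\sum_{k=1}^K\ell_kt^k$ satisfies
\begin{align}\label{eDelta}
\abs{\Delta(t)}\le C\beta^2\eps^{-9/2}\le\frac C{\eps^{11}n}
\quad\text{for }\abs{t}\le\ee^{\eps/2}.
\end{align}

The function $R\,\ee^{-\Lambda-\Delta}-1$ is holomorphic on
$\abs{t}\le\ee^{\eps/2}$. By Lemma \ref{lcrude}, \eqref{eLambda} and
\eqref{eDelta}, it is bounded there by $\exp(C\sqrt n/\eps)$. It has a zero of
order at least $K+1\ge c\eps^8n$ at the origin. By the Schwarz lemma, its
modulus for $\abs{t}\le\ee^{\eps/4}$ is at most
\begin{align*}
\exp\Bigl(\frac{C\sqrt n}\eps-\frac{\eps(K+1)}4\Bigr)
\le\exp(-c\eps^9n)\le\frac C{\eps^9n},
\end{align*}
where we used \eqref{elarge} with $C_0$ large. Together with \eqref{eDelta},
this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tasym}(b)]
Let $G_l$ have the gamma density $x^{l-1}\ee^{-x}/(l-1)!$. Put
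$V=G_{n+1}/n-1$ and $\mathcal E=\{\abs{V}\le\eps/10\}$. Since
$\EE(1+V)^{-k}=\kappa_k$ for $0\le k\le n$, identity \eqref{eexpand} becomes
\begin{align}\label{egamma}
\frac{n^n}{n!}\per B=\EE\,R\Bigl(\frac1{1+V}\Bigr).
\end{align}
For $0\le k\le n$, we have
\begin{align*}
\EE\bigl((1+V)^{-k};\mathcal E^c\bigr)
=\kappa_k\,P\Bigl(\abs{G_{n+1-k}-n}>\frac{\eps n}{10}\Bigr)
\le2\kappa_k\,\ee^{\eps k/2}\,\ee^{-c\eps^2n}.
\end{align*}
For $k\le\eps n/20$, this follows from the Chernoff bound for the gamma law.
For larger $k$, it follows from $\ee^{\eps k/2}\ge\ee^{\eps^2n/40}$. By Lemma
\ref{lcrude}, \eqref{eLambda} and \eqref{elarge} with $C_0$ large, the event
$\mathcal E^c$ therefore contributes at most
$\abs{\ee^{\Lambda(1)}}\,C/(\eps^2n)$ in modulus to \eqref{egamma}.

The function $\theta(x)=\Lambda(1/(1+x))-\Lambda(1)$ is holomorphic and
bounded by $36\eps^{-3}$ for $\abs{x}\le\eps/4$. By Cauchy's estimates,
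$\abs{\theta'}\le D$ and $\abs{\theta''}\le D^2$ on $\abs{x}\le\eps/10$, where
$D=C\eps^{-4}$. On $\mathcal E$, it follows that
\begin{align*}
\abs{\ee^{\theta(V)}}\le\ee^{D\abs{V}},\qquad
\abs{\ee^{\theta(V)}-1-\theta'(0)V}\le D^2V^2\ee^{D\abs{V}}.
\end{align*}
The moment generating function of $G_{n+1}$ shows that
$\EE\,\ee^{\sqrt n\abs{V}/2}\le C$, and $D\le\sqrt n/4$ if $C_0$ is large. So
$\EE\,\ee^{D\abs{V}}\le C$ and $\EE(V^2\ee^{D\abs{V}})\le C/n$. Moreover,
$\EE V=1/n$ and
\begin{align*}
\EE(1+D\abs{V};\mathcal E^c)\le\Bigl(\frac{100}{\eps^2}+\frac{10D}\eps\Bigr)\EE V^2
\le\frac C{\eps^5n}.
\end{align*}
Consequently,
\begin{align*}
\abs{\EE(\ee^{\theta(V)};\mathcal E)-1}\le\frac C{\eps^8n},\qquad
\EE(\abs{\ee^{\theta(V)}};\mathcal E)\le C .
\end{align*}
On $\mathcal E$, Lemma \ref{lR} applies with $t=1/(1+V)$. Inserting it in
\eqref{egamma}, we arrive at
\begin{align*}
\Bigl\lvert\ee^{-\Lambda(1)}\frac{n^n}{n!}\per B-1\Bigr\rvert\le\frac{C_1}{\eps^{11}n}
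\end{align*}
with an absolute constant $C_1$. Since $\per B=\per A\prod_jx_jy_j$, this is
\eqref{easym}. Finally, we enlarge $C_0$ so that $C_0^{20}\ge2C_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tmain}]
If $\eps_n=\frac12$, use \eqref{ebarv}. Otherwise, apply Theorem \ref{tasym}
with $\eps=\eps_n$; the right-hand side of \eqref{easym} is not zero. The
statement on $\Psi$ follows from \eqref{ecayley}.
\end{proof}

The passage from zeros in the left half-plane to independent summands is
standard, see Lebowitz, Pittel, Ruelle and Speer \cite[Section 3]{LPRS}. For
part (c) of Theorem \ref{tdist} we use the classical Hermite--Biehler
argument. Integer parts of Bernoulli convolutions were studied in a similar
way by Ghosh, Liggett and Pemantle \cite{GLP}.

\begin{proof}[Proof of Theorem \ref{tdist}]
Let $\sigma_j=2Y_j-1$. By \eqref{emargin}, $\abs{m_{j,r}}\le1-\eps_n$. Theorem
\ref{tmain}, applied to the matrix $(m_{j,r}/(1-\eps_n))$, shows that
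\begin{align*}
F(w_1,\dots,w_n)=\EE\prod_{j=1}^n(1+w_j\sigma_j)=\frac{\per(1+w_jm_{j,r})}{n!}
\end{align*}
has no zero in the closed unit polydisc. We shall use nothing else. Omitting
$Y_k$ amounts to setting $w_k=0$. Conditioning on $\sigma_k=\pm1$ amounts to
setting $w_k=\pm1$ and normalizing. So the last assertions of the theorem will
follow along with (a)--(d). Taking all $w_j\in\{-1,1\}$ also shows that every
value of $(Y_1,\dots,Y_n)$ has positive probability.

Part (a) follows from \eqref{ecayley}. Hence $\psi$ is a real polynomial of
degree $n$ with all zeros in the open left half-plane. It is a product of
$\lceil n/2\rceil$ real factors of degree at most $2$, which we normalize to
have the value $1$ at $z=1$. Their coefficients are nonnegative, and (b)
follows.

Write $\psi(z)=\psi_0(z^2)+z\psi_1(z^2)$, and let $\re z>0$. Every zero of
$\psi$ is closer to $-\overline z$ than to $z$, so
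\begin{align*}
0<\abs{\psi(z)}^2-\abs{\psi(-z)}^2
=4\re\bigl(z\,\psi_1(z^2)\overline{\psi_0(z^2)}\bigr).
\end{align*}
Therefore none of $\psi_0$, $\psi_1$ and $\psi_0+\psi_1$ vanishes at $z^2$.
All zeros of these three polynomials thus lie in $(-\infty,0]$. Up to
normalization, they are the generating functions of the three laws in (c),
which proves (c).

For (d), write $F=F_0+w_jF_1$, where $F_0$ and $F_1$ do not depend on $w_j$.
Then $\varphi=F_1/F_0$ is holomorphic with $\abs{\varphi}<1$ on the polydisc.
We have $\varphi(0)=\EE\sigma_j$ and
$\partial_k\varphi(0)=\Cov(\sigma_j,\sigma_k)$ for $k\neq j$. Put $w_k=\pm t$
according to the sign of this covariance. The Schwarz--Pick lemma in the
variable $t$ gives
\begin{align*}
\sum_{k\ne j}\abs{\Cov(\sigma_j,\sigma_k)}\le1-\varphi(0)^2=\Var\sigma_j .
\tag*{\qedhere}
\end{align*}
\end{proof}

\section{Remaining proofs}\label{s5}
\begin{proof}[Proof of Corollary \ref{climit}]
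If $\re z>0$, then by Theorem \ref{tmain} some neighbourhood of $z$ misses
$\mathcal Z_n$ for all large $n$. Conversely, the zeros of $P_h$ become dense
in $[-1,1]$ as $h\to\infty$. So every $w\ne1$ with $\abs{w}\ge1$ is a limit of
the zeros in Example \ref{exleg} with $a=1/\abs{w}$. These $w$ correspond to
all $z\ne-1$ with $\re z\le0$. The point $-1$ is included as well, because the
set of limit points is closed.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cdisc}]
Let $q_1,\dots,q_n$ be the zeros of the monic polynomial
$q\mapsto\per(q-p_{j,r})/n!$. The substitution $q=1/(1-z)$ gives the product
formula. Write $p_{j,r}=\frac{a+b}2+\frac{b-a}2m'_{j,r}$ with
$m'_{j,r}\in[-1,1]$. If $q$ lies outside the stated disc, then
$q-p_{j,r}=(q-\frac{a+b}2)(1+wm'_{j,r})$ with $\abs{w}\le1-\eps_n$. By Theorem
\ref{tmain}, $q$ is not a zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{plower}]
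A polynomial of degree at most $2$ with nonnegative coefficients, not all
zero, has no zero with positive real part. So it suffices to prove the first
assertion. Let $\chi_\delta(y)=\EE y^{n-S_n}=y^n\psi(1/y)$. Then
\begin{align}\label{enoise}
\chi_\delta(y)=(1-\delta+\delta y)^n\,
\chi_0\Bigl(\frac{\delta+(1-\delta)y}{1-\delta+\delta y}\Bigr).
\end{align}
The matrix with permanent $n!\,\chi_0(y)$ has the entry $1$ where
$p^0_{j,r}=1$ and the entry $y$ elsewhere. Write each of its first $h$
diagonal entries as $(1-y)+y$ and expand. Let $d$ be the number of the first
$h$ rows in which $1-y$ is not chosen, and let $l$ be the number of these rows
that are matched to the second block. This gives
\begin{align*}
\frac{\chi_0(y)}{\chi_0(0)}=\sum_{0\le l\le d\le h}
\frac{h!}{(h-d)!}\binom dl\binom{n-h}l(1-y)^{h-d}y^{d+l}.
\end{align*}
Put $y=s/h$, $d=\alpha h$ and $l=\beta h$, and note that $n-h=h^2+O(h)$. There
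are $O(h^2)$ terms, and they are positive for $0<s<h$. By Stirling's formula,
locally uniformly in $s>0$,
\begin{align}\label{elaplace}
\frac1h\log\frac{\chi_0(s/h)}{\chi_0(0)}\longrightarrow
\Phi(s)=\max_{0\le\beta\le\alpha\le1}\phi(\alpha,\beta),
\end{align}
where
\begin{align*}
\phi(\alpha,\beta)&=\alpha\log\alpha-(1-\alpha)\log(1-\alpha)-2\beta\log\beta\\
&\quad-(\alpha-\beta)\log(\alpha-\beta)-(\alpha-\beta)+(\alpha+\beta)\log s .
\end{align*}
The partial derivatives are
\begin{align*}
\partial_\alpha\phi=\log\frac{s\alpha(1-\alpha)}{\alpha-\beta},\qquad
\partial_\beta\phi=\log\frac{s(\alpha-\beta)}{\beta^2}.
\end{align*}
For small $\alpha>0$, we have $\phi(\alpha,\alpha)>0=\phi(0,0)$, so every
maximizer has $\alpha>0$. The behaviour of $\partial_\beta\phi$ at the
endpoints then forces $0<\beta<\alpha$, and that of $\partial_\alpha\phi$
forces $\alpha<1$. Both derivatives therefore vanish, which means that
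\begin{align*}
\beta=\alpha(1-s+s\alpha),\qquad\alpha=\frac{s^2(1-\alpha)}{(1-s+s\alpha)^2}.
\end{align*}
In particular, $\alpha\le4s^2$ for $s\le\frac12$. By the implicit function
theorem, the maximizer is unique for small $s>0$ and is given by convergent
power series $\alpha(s)=s^2+2s^3+\cdots$ and $\beta(s)=s^2+s^3+\cdots$. For
these $s$,
\begin{align}\label{eseries}
\Phi'(s)=\frac{\alpha(s)+\beta(s)}s=2s+3s^2+O(s^3).
\end{align}

Suppose that the proposition is false. Then there is a sequence $n\to\infty$
with $\delta=\delta_n=o(1/h)$ along which $\psi$, and hence $\chi_\delta$, has
no zero in the open right half-plane. By \eqref{enoise} and \eqref{elaplace},
\begin{align*}
f_n(s)=\frac1h\log\frac{\chi_\delta(s/h)}{(1-\delta)^n\chi_0(0)}
\longrightarrow\Phi(s)\quad\text{for }s>0 .
\end{align*}
The $f_n$ are convex functions of $\log s$, so $f_n'(s)\to\Phi'(s)$ for small
$s>0$. On the other hand,
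\begin{align*}
f_n'(s)=\frac1h\sum_k\frac1{s-hy_k},
\end{align*}
where the $y_k$ are the zeros of $\chi_\delta$. This function is holomorphic
with nonnegative real part for $\re s>0$. By Montel's theorem, a subsequence
converges to a holomorphic function $g$ on this half-plane with $\re g\ge0$.
By the identity theorem, $g$ agrees with the power series \eqref{eseries} on a
half-disc at the origin. So this series has nonnegative real part at
$s=\ii\tau$ for small real $\tau$. But its real part there is
$-3\tau^2+O(\abs{\tau}^3)$, a contradiction.
\end{proof}

\end{document}
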